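\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{The Optimal Convergence Rate of Two-Stage Optimization via Simulation for Every Kernel and Every Scenario Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
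\maketitle

\begin{abstract}
Xie, Yi and Zheng proved that a metamodel-assisted search converges almost surely to the optimal value of a discrete two-stage stochastic program whose unknown response lies in a reproducing kernel Hilbert space. We determine how fast any procedure can converge. Let $n$ be the simulation budget per pair of first- and second-stage decisions, and let $w(m)$ be the $m$-th Gelfand width of the unit ball of the space in $L^1$ of the scenario distribution. If there are at least two second-stage decisions, then for every bounded kernel, every scenario distribution and every $\varepsilon\in(0,1)$, the minimax error for large $n$ lies between constant multiples of $n^{-1/2}w((1+\varepsilon)n)$ and $n^{-1/2}w((1-\varepsilon)n)$. This holds for the estimated optimal value and for the cost of the selected decision. The constants do not depend on the kernel, the distribution or the number of first-stage decisions. The procedure attaining the upper bound converges almost surely for every square-integrable response, even when the kernel is wrong. For the Gaussian correlation function, we obtain the exact leading constant in the exponent for bounded, normal and lognormal scenarios, and the exact order for scenarios with polynomial tails.
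\end{abstract}

\section{Introduction}\label{sec:intro}

A manufacturer usually has to fix its capacity before demand is known, and can adapt its production schedule afterwards. The capacity should then be judged by the expected cost of the best schedule it permits. This leads to the two-stage stochastic program
\begin{equation}\label{eq:problem}
G^\star\equiv\min_{\bx\in\cX}G(\bx),\qquad
G(\bx)\equiv c_0(\bx)+\E_{\bxi}\Big[\min_{\by\in\cY(\bx)}q(\bx,\by,\bxi)\Big],
\end{equation}
with first-stage decision $\bx$, second-stage decision $\by$ and scenario $\bxi\sim F$. In \emph{two-stage optimization via simulation (OvS)}, the response $q$ is unknown, and each of its values costs one expensive simulation run.

Xie, Yi and Zheng~\cite{XYZ} proposed a search for \eqref{eq:problem} based on Gaussian process metamodels. Their main result, \cite[Theorem~1]{XYZ}, states that the estimated optimal value tends to $G^\star$ with probability one (w.p.1). It assumes finite decision sets, a bounded response with bounded norm in the reproducing kernel Hilbert space (RKHS) of the correlation function, positive spatial variances, and consistent maximum likelihood estimates of the metamodel parameters. It gives no rate, so it does not say what accuracy a given budget can buy. Answering that question raises three difficulties.
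\begin{enumerate}
\item The answer depends jointly on the kernel and on $F$. Common input models, including the normal and lognormal ones used in \cite{XYZ}, have unbounded support.
\item For smooth kernels the error can decay exponentially. Losing a constant fraction of the budget, in either an upper or a lower bound, then changes the exponent.
\item Lower bounds usually hide small bumps between the design points. A general RKHS need not contain such bumps, and the Gaussian RKHS contains no nonzero function with compact support.
\end{enumerate}

Let there be $K$ first-stage decisions, each with $J\ge2$ second-stage decisions, and write the budget as $C=KJn$. The contributions of this paper are the following.
\begin{itemize}
\item We prove that, for responses of RKHS norm at most $M$ and for $n\ge n_0(\varepsilon,J)$,
\begin{equation}\label{eq:headline}
a(\varepsilon,J)\,M\,\frac{w((1+\varepsilon)n)}{\sqrt n}
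\ \le\ \text{minimax error}\ \le\
\frac{480\sqrt J}{\varepsilon^2}\,M\,\frac{w((1-\varepsilon)n)}{\sqrt n},
\end{equation}
where $w$ denotes the Gelfand widths of the RKHS in $L^1(F)$ (Theorem~\ref{thm:main}). The lower bound is the main step. It covers all adaptive randomized procedures, and it holds for each individual kernel and distribution.
\item The procedure attaining the upper bound satisfies the conclusion of \cite[Theorem~1]{XYZ} for every square-integrable response. Boundedness, RKHS membership and consistent parameter estimates are not needed (Theorem~\ref{thm:conv}).
\item We evaluate \eqref{eq:headline} for the Gaussian correlation function used in \cite{XYZ} (Theorem~\ref{thm:gauss}). For $d$-dimensional normal scenarios, for instance, the minimax error is $\exp\{-(c+o(1))n^{1/d}\}$ with an explicit $c$.
\end{itemize}
The upper bounds concern a procedure different from that of \cite{XYZ}. The lower bound applies to both.

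Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:method} presents the procedure, its convergence and its optimality. Section~\ref{sec:gauss} gives explicit rates, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Background}\label{sec:background}

For finite decision sets, one can solve \eqref{eq:problem} by sample average approximation (SAA), simulating every pair of decisions in $n$ independent scenarios. The error in the optimal value is then typically of order $n^{-1/2}$ \cite{KSH}. Metamodels aim to do better by sharing information between scenarios. The closest work to ours is \cite{XYZ} and that of Buckingham, Couckuyt and Branke~\cite{BCB}. The latter authors prove consistency of a knowledge-gradient method on compact continuous domains, for a response drawn from a known Gaussian process. Both guarantees are consistency statements. For one-stage problems, rates and minimax lower bounds are available; see, for example, Bull~\cite{Bull} and Du and Hong~\cite{DuHong}.

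Our upper bound is assembled from known ideas. Integrating an approximation exactly and applying Monte Carlo to the remainder goes back to Bakhvalov~\cite{Bakhvalov}; see Oates, Girolami and Chopin~\cite{OGC} and Krieg~\cite{Krieg19} for Hilbert space versions. Blanchet et al.~\cite{BCLY} study the minimax optimality of this device for moments of Sobolev functions. Hinrichs~\cite{Hinrichs} used the little Grothendieck theorem to find an importance sampling density for an arbitrary RKHS embedded in $L^1$. Proposition~\ref{prop:pair} below applies that change of density to a subspace of finite codimension. The least-squares design with minimal oversampling is due to Chkifa and Dolbeault~\cite{CD}. Our first-stage search is a variant of the median elimination of Even-Dar, Mannor and Mansour~\cite{EMM}.

For lower bounds, Heinrich~\cite{Heinrich} and Kunsch~\cite{Kunsch} used Gaussian priors to bound the error of randomized function approximation. Krieg~\cite{Krieg26} recently bounded the error of randomized one-stage optimization below through Bernstein widths. He uses a random scale to show that a norm on $\RR^{2n}$ is hard to estimate from $n$ linear measurements. Our proof also uses Gaussian priors and a change of scale, together with Auerbach's maximal-volume argument and the change of density of Lewis~\cite{Lewis}. The additional point is that the inner minimum in \eqref{eq:problem} is sensitive to any fixed fraction of unobserved directions, however the procedure chooses them. This gives both the factor $n^{-1/2}$ and the index $(1+\varepsilon)n$ in \eqref{eq:headline}.

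For the Gaussian kernel, the eigenvalues under a normal distribution are classical \cite[Section~4.3.1]{RW}. Exponential upper and lower bounds for linear integration are given in \cite{KOG,GRR}. Karvonen and Suzuki~\cite{KS} show that the minimal approximation error on an interval is $n^{-n/2}$ up to exponential factors. Our width computations use these eigenvalues and standard approximation arguments. Theorem~\ref{thm:main} turns them into exact rates for two-stage optimization.

\section{Problem Description}\label{sec:problem}

Let $|\cX|=K$ and $|\cY(\bx)|=J$ for each $\bx$. For the upper bounds, smaller second-stage sets can be padded by repeating a decision. The scenario takes values in a measurable space $\Xi$. The distribution $F$ and the cost $c_0$ are known. Write $q_{\bx\by}=q(\bx,\by,\cdot)$ and $\|f\|_1=\int|f|\,dF$. We use two assumptions.
\begin{enumerate}
\item\label{as:L2} Each $q_{\bx\by}$ is measurable and belongs to $L^2(F)$.
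\item\label{as:rkhs} Each $q_{\bx\by}$ satisfies $\|q_{\bx\by}\|_{\cH}\le M$, where $\cH$ is the separable RKHS of a measurable kernel $R$ on $\Xi$ with $R(\bxi,\bxi)\le1$.
\end{enumerate}
The second implies the first, since $|f(\bxi)|\le\|f\|_{\cH}$. Denote by $\mathcal Q(M)$ the class of responses satisfying Assumption~\ref{as:rkhs}.

In \cite{XYZ}, a bound $\overline M$ is placed on the norm of $q(\bx,\cdot,\cdot)$ in an RKHS on $\cY(\bx)\times\Xi$. For a product correlation function $R_{\cY}\otimes R$, such as the Gaussian one, the square of this norm is $\sum_{\by,\by'}(R_{\cY}^{-1})_{\by\by'}\langle q_{\bx\by},q_{\bx\by'}\rangle_{\cH}$. That class therefore lies between $\mathcal Q(\overline M\sqrt{\lambda/J})$ and $\mathcal Q(\overline M)$, where $\lambda>0$ is the smallest eigenvalue of the correlation matrices $R_{\cY}$ on the sets $\cY(\bx)$. Both of our bounds thus apply to it.

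A \emph{procedure with budget $C$} evaluates $q$ at no more than $C$ points $(\bx,\by,\bxi)$. Each point may depend measurably on earlier outputs and on internal randomness. The procedure reports a decision $\widehat\bx$ and a value $\widehat G$. The minimax errors are
\[
\cE_{\rm val}(C)=\sup_{c_0}\,\inf\sup_{q\in\mathcal Q(M)}\E\big|\widehat G-G^\star\big|,\qquad
\cE_{\rm dec}(C)=\sup_{c_0}\,\inf\sup_{q\in\mathcal Q(M)}\E\big[G(\widehat\bx)-G^\star\big],
\]
where the infima run over all such procedures. We put $n=C/(KJ)$, which need not be an integer. As in \cite{XYZ}, the budget counts only simulation runs. In particular, integrating a known metamodel against $F$ is free.

The \emph{Gelfand widths} of $\cH$ in $L^1(F)$ are
\begin{equation}\label{eq:width}
w_m=\inf_{\operatorname{codim}\mathcal L\le m}\ \sup\{\|f\|_1:\ f\in\mathcal L,\ \|f\|_{\cH}\le1\},\qquad m=0,1,\ldots,
\end{equation}
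where $\mathcal L$ runs over closed subspaces of $\cH$. For real $t\ge0$, put $w(t)=w_{\lfloor t\rfloor}$. Three observations will be used later.
\begin{enumerate}
\item[] \textbf{Observation (1):} Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $R$ in $L^2(F)$. Removing the first $m$ eigenfunctions gives $w_m\le\sqrt{\lambda_{m+1}}$. Since $\sum_i\lambda_i\le1$, we have $w_m\le(m+1)^{-1/2}$ and $w_m=o(m^{-1/2})$.
\item[] \textbf{Observation (2):} If $\|f\|_1\ge c\|f\|_{\cH}$ on a subspace of dimension greater than $m$, then $w_m\ge c$. Indeed, this subspace meets every $\mathcal L$ in \eqref{eq:width} nontrivially.
\item[] \textbf{Observation (3):} Without a second-stage choice, the widths do not determine the error. If $J=1$ and all functions in $\cH$ have mean zero, then $G=c_0$ is known without simulation, although every $w_m$ may be positive. A general lower bound must therefore use the inner minimum.
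\end{enumerate}

\section{Metamodel-Assisted Two-Stage Optimization at the Optimal Rate}\label{sec:method}

Section~\ref{sec:local} builds local metamodels of the responses. Section~\ref{sec:estimate} turns them into an unbiased estimate of $G(\bx)$, and Section~\ref{sec:search} uses these estimates to select $\bx$. Throughout the construction, $\varepsilon\in(0,1)$, $n\ge16/\varepsilon$, and
\begin{equation}\label{eq:parameters}
N_1=\lceil(1-\varepsilon/2)n\rceil,\qquad N_2=\lceil\varepsilon n/8\rceil,\qquad L=\lceil36/\varepsilon\rceil .
\end{equation}

\subsection{Local Metamodel Construction}\label{sec:local}

A \emph{design pair} $(V,\rho)$ consists of a finite-dimensional space $V\subset L^2(F)$ and a probability density $\rho\ge1/2$ with respect to $F$. Put
\[
\|f\|_\rho^2=\int\frac{f^2}{\rho}\,dF,\qquad
\dist_\rho(f,V)=\min_{v\in V}\|f-v\|_\rho,\qquad
\Delta(V,\rho)=\sup_{\|f\|_{\cH}\le1}\dist_\rho(f,V).
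\]

\begin{proposition}\label{prop:pair}
Every design pair with $\dim V\le m$ satisfies $\Delta(V,\rho)\ge w_m$. Some design pair with $\dim V\le m$ satisfies $\Delta(V,\rho)\le2w_m$.
\end{proposition}

The metamodels are fitted by the following result. It is a slightly weakened form of \cite[Theorem~1.1, inequality~(2)]{CD}, with the parameter $\kappa$ there set to zero.

\begin{lemma}[Chkifa and Dolbeault]\label{lem:ls}
Let $\mu$ be a probability measure, let $W\subset L^2(\mu)$ have dimension at most $m$, and let $N>m$. There is a random choice of at most $N$ points and weights, depending only on $W$, $\mu$ and $N$, such that for every $u\in L^2(\mu)$ the weighted least-squares fit $\widehat u\in W$ satisfies
\[
\E\|u-\widehat u\|^2_{L^2(\mu)}\le\Big(1+\big(1-\sqrt{m/N}\big)^{-2}\Big)\min_{v\in W}\|u-v\|_{L^2(\mu)}^2 .
\]
\end{lemma}

Fix a design pair with $\dim V\le m=\lfloor(1-\varepsilon)n\rfloor$. Apply Lemma~\ref{lem:ls} with $d\mu=\rho\,dF$, $W=\{v/\rho:v\in V\}$, $u=q_{\bx\by}/\rho$ and $N=N_1$. The local metamodel is $\widehat q_{\bx\by}=\rho\,\widehat u$. Since $m/N_1\le1-\varepsilon/2\le(1-\varepsilon/4)^2$,
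\begin{equation}\label{eq:fit}
\E\|q_{\bx\by}-\widehat q_{\bx\by}\|_\rho^2\le17\varepsilon^{-2}D^2,\qquad
D\equiv\max_{\bx,\by}\dist_\rho(q_{\bx\by},V).
\end{equation}

\subsection{Second-Stage Optimization and Bias Correction}\label{sec:estimate}

Let $Q_{\bx}=\min_{\by}q_{\bx\by}$ be the optimal second-stage cost, and let $\widehat Q_{\bx}=\min_{\by}\widehat q_{\bx\by}$ be its prediction. Draw new independent scenarios $\bxi_1,\ldots,\bxi_{N_2}$ from $\rho\,dF$, and simulate all $J$ decisions in each of them. Define
\begin{equation}\label{eq:estimator}
\bar G(\bx)=c_0(\bx)+\int\widehat Q_{\bx}\,dF+\frac1{N_2}\sum_{j=1}^{N_2}\frac{Q_{\bx}(\bxi_j)-\widehat Q_{\bx}(\bxi_j)}{\rho(\bxi_j)} .
\end{equation}
One \emph{replication} at $\bx$ consists of fitting the $J$ metamodels and computing \eqref{eq:estimator}.

\begin{lemma}\label{lem:estimator}
Under Assumption~\ref{as:L2}, a replication uses at most $(1-\varepsilon/4)Jn$ runs, and
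\[
\E\bar G(\bx)=G(\bx),\qquad \Var\bar G(\bx)\le v^2\equiv\frac{136JD^2}{\varepsilon^3n}.
\]
\end{lemma}

\subsection{First-Stage Search}\label{sec:search}

Selecting the smallest of $K$ estimates in one step can cause an error that grows with $K$. Algorithm~\ref{alg} avoids this by spending a small part of the budget on the leading candidates.

\begin{algorithm}[ht]
\caption{Two-stage OvS with corrected metamodels.}\label{alg}
\textbf{Step (1):} Choose a design pair with $\dim V\le(1-\varepsilon)n$, and compute \eqref{eq:parameters}. Set $\cS_0=\cX$ and $\ell=0$.

\textbf{Step (2):} At each $\bx\in\cS_\ell$, make $4^\ell$ new independent replications. Let $\bar G_\ell(\bx)$ be their average.

\textbf{Step (3):} Let $\cS_{\ell+1}$ consist of the $\lceil|\cS_\ell|/L\rceil$ decisions with the smallest $\bar G_\ell$, breaking ties in a fixed order. If $\cS_{\ell+1}$ has one element $\widehat\bx$, report $\widehat\bx$ and $\widehat G=\bar G_\ell(\widehat\bx)$. Otherwise, increase $\ell$ by one and go to Step~(2).
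\end{algorithm}

\begin{lemma}\label{lem:elimination}
Under Assumption~\ref{as:L2}, Algorithm~\ref{alg} makes at most $(1+\varepsilon/4)K$ replications. Both $G(\widehat\bx)-G^\star$ and $\widehat G-G^\star$ have root mean square at most $(2+3\sqrt L)v$.
\end{lemma}

If the budget is not fixed in advance, run Algorithm~\ref{alg} with $\varepsilon=1/2$ and budgets $KJ2^{k+4}$ for $k=1,2,\ldots$. At any time, report the result of the last completed iteration. We call this the \emph{sequential version}.

\subsection{Convergence}\label{sec:convergence}

\begin{theorem}\label{thm:conv}
Suppose that Assumption~\ref{as:L2} holds.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} uses at most $C$ runs. Both $G(\widehat\bx)-G^\star$ and $\widehat G-G^\star$ have root mean square at most $240\sqrt J\,\varepsilon^{-2}n^{-1/2}D$.
\item[(ii)] For the sequential version with arbitrary design pairs, w.p.1 both errors are $O(n^{-1/2}\log n)$ as the total budget $C=KJn$ tends to infinity. In particular, w.p.1, $\widehat G\to G^\star$ and $\widehat\bx$ is optimal for all large budgets.
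\item[(iii)] If Assumption~\ref{as:rkhs} also holds and the pairs are those of Proposition~\ref{prop:pair}, then w.p.1 both errors of the sequential version are $O(n^{-1/2}w(n/8)\log n)$.
\end{enumerate}
\end{theorem}

Part~(ii) covers unbounded responses, such as the response $q=\xi y$ with lognormal $\xi$ in the first example of \cite{XYZ}.

\subsection{Optimality}\label{sec:optimality}

The lower bound rests on two lemmas. The first extracts from the width alone a family of functions that takes the place of bumps.

\begin{lemma}\label{lem:subspace}
Let $0\le k<r$ be integers, let $m=r-k$, and suppose that $w_{r-1}>0$. There are $\psi=(\psi_1,\ldots,\psi_m)^\top\in\cH^m$, a probability measure $d\mu=\omega\,dF$ and a measurable map $e:\Xi\to\RR^m$ such that $\psi=\omega e$ and
\[
\int ee^\top d\mu=I_m,\qquad |e|^2\le r,\qquad
\|a^\top\psi\|_{\cH}\le\frac{2r}{(k+1)w_{r-1}}\,|a|\quad(a\in\RR^m).
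\]
\end{lemma}

For the second lemma, let $\mu$ be a probability measure, and let $e$ satisfy $\int ee^\top d\mu=I_m$ and $|e|^2\le2m$. Let $g=(g_1,\ldots,g_J)$ be a standard normal vector in $(\RR^m)^J$, and put
\begin{equation}\label{eq:Gamma}
\Gamma(g)=\int\min_{1\le j\le J}g_j^\top e\,d\mu,\qquad \gamma=\E\Gamma(g).
\end{equation}
An \emph{observation rule} makes a bounded number of observations of the form $a^\top g_j$. The vector $a$, the index $j$ and the decision to stop are measurable functions of the earlier observations. Let $\cF$ be the $\sigma$-field generated by the observations. If a fixed fraction of the coordinates is left unobserved, the rule cannot reliably exclude either a low or a high value of $\Gamma$.

\begin{lemma}\label{lem:tails}
Let $J\ge2$ and $\eta,\delta\in(0,1)$. There are $m_0$ and $b\in(0,1/2]$, depending only on $J,\eta,\delta$, with the following property. Let $m\ge m_0$, and consider any observation rule. Let $A\in\cF$ be an event with $\Pr(A)\ge\delta$ on which at most $(1-\eta)Jm$ observations are made. Then
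\[
\Pr\big(A\cap\{\Gamma(g)\le\gamma-4\}\big)\ge b,\qquad
\Pr\big(A\cap\{\Gamma(g)\ge\gamma+4\}\big)\ge b .
\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
For $J\ge2$ and $\varepsilon\in(0,1)$ there are $a(\varepsilon,J)>0$ and $n_0(\varepsilon,J)$ with the following property. For every kernel as in Assumption~\ref{as:rkhs}, every distribution $F$, every $M>0$, every $K\ge1$ and every budget $C=KJn$ with $n\ge n_0(\varepsilon,J)$,
\[
a(\varepsilon,J)\,M\,\frac{w((1+\varepsilon)n)}{\sqrt n}
\ \le\ \cE_{\rm val}(C)\ \le\
\frac{480\sqrt J}{\varepsilon^2}\,M\,\frac{w((1-\varepsilon)n)}{\sqrt n}.
\]
If $K\ge2$, the same bounds hold for $\cE_{\rm dec}(C)$. Algorithm~\ref{alg} attains the upper bounds for every $c_0$. The lower bounds hold already for $c_0=0$.
\end{theorem}

If $w_{2m}\ge cw_m$ for some $c>0$ and all $m$, the minimax errors are therefore of exact order $Mn^{-1/2}w(n)$. If $\log(1/w_m)$ is regularly varying and grows faster than $\log m$, letting $\varepsilon\downarrow0$ after $n\to\infty$ gives
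\begin{equation}\label{eq:logasymptotics}
\log\big(M/\cE(C)\big)\sim\log\big(1/w(n)\big)
\end{equation}
for either error $\cE$. The proof of the lower bound remains valid if a run may return any linear functional of one response $q_{\bx\by}$, such as a derivative or an exact integral.

\section{Rates for the Gaussian Correlation Function}\label{sec:gauss}

Let $\Xi=\RR^d$ and
\begin{equation}\label{eq:gauss}
R(\bxi,\bxi')=\exp\Big[-\sum_{j=1}^d\phi_j(\xi_j-\xi_j')^2\Big],\qquad \Phi=\operatorname{diag}(\phi_1,\ldots,\phi_d),\quad\phi_j>0 .
\end{equation}
Fix $J\ge2$ and $M=1$. Let $\cE$ stand for $\cE_{\rm val}(KJn)$, or for $\cE_{\rm dec}(KJn)$ when $K\ge2$. We write $\sim$ if a ratio tends to one, and $\asymp$ if it stays between two positive constants.

\begin{theorem}\label{thm:gauss}
For the kernel \eqref{eq:gauss}, the following hold as $n\to\infty$, uniformly in $K$.
\begin{enumerate}
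\item[(a)] If $F$ has bounded support and dominates a positive multiple of Lebesgue measure on some cube, then
\[
\log(1/\cE)\sim\frac{(d!\,n)^{1/d}\log n}{2d}.
\]
\item[(b)] If $F$ is normal with nonsingular covariance matrix $\Sigma$, and $\theta_1,\ldots,\theta_d$ are the eigenvalues of $\Phi^{1/2}\Sigma\Phi^{1/2}$, then
\[
\log(1/\cE)\sim\Big(d!\,n\prod_{j=1}^d\arsinh\frac1{2\sqrt{\theta_j}}\Big)^{1/d}.
\]
\item[(c)] If $d=1$ and $\log\xi$ is normal with variance $\sigma^2>0$, then $\log(1/\cE)\sim(\log n)^2/(2\sigma^2)$.
\item[(d)] If $F$ has a density $p(\bxi)\asymp(1+|\bxi|)^{-d-\alpha}$ on $\RR^d$, with $\alpha>0$, then $\cE\asymp n^{-1-\alpha/d}$.
\item[(e)] For every fixed $F$ we have $\cE=o(1/n)$, while $\sup_F\cE\asymp1/n$.
\end{enumerate}
\end{theorem}

Thus a single smoothness assumption gives errors ranging from superexponential in $n^{1/d}$ to polynomial, depending on the tails of the input model. All of them improve on the order $n^{-1/2}$ of SAA. The design pairs constructed for (a), (c) and (d) use piecewise polynomials and do not involve $\Phi$. In these cases the optimal rate is reached without knowing or estimating the correlation parameters. In case~(b), our design uses $\Phi$.

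\section{Conclusion}\label{sec:conclusion}

Once a second-stage choice is present, the accuracy attainable in discrete two-stage OvS is governed by the Gelfand widths of the response class in $L^1$ of the scenario distribution. Corrected local metamodels attain this accuracy up to a constant factor and an arbitrarily small fraction of the budget. They remain consistent when the response lies outside the assumed class.

The results count simulation runs and do not bound the arithmetic cost of finding a design pair for a general kernel. The dependence of the constants on $J$ and $\varepsilon$ is not claimed to be sharp, and the constants in the lower bound are far from practical values. The sharp dependence on $J$ remains open.

\appendix

\section{Nomenclature}

\begin{tabular}{ll}
$K$, $J$ & numbers of first- and second-stage decisions\\
$C$, $n$ & simulation budget, and $C/(KJ)$\\
$R$, $\cH$, $M$ & kernel, its RKHS, and the bound on the response norms\\
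$w_m$, $w(t)$ & Gelfand widths of $\cH$ in $L^1(F)$\\
$(V,\rho)$ & metamodel space and sampling density\\
$\Delta(V,\rho)$, $D$ & approximation error of the unit ball, and of the actual responses\\
$N_1$, $N_2$, $L$ & fitting sample size, correction sample size, and elimination factor\\
$\Gamma$, $\gamma$ & expected second-stage cost of a Gaussian response, and its mean
\end{tabular}

\section{Proof of Proposition~\ref{prop:pair}}

\begin{proof}
Given a design pair, let $\mathcal L$ consist of the $f\in\cH$ orthogonal to $V$ in the inner product of $\|\cdot\|_\rho$. Since $\|f\|_\rho\le\sqrt2\|f\|_{\cH}$, this subspace is closed, and its codimension is at most $m$. For $f\in\mathcal L$, the Cauchy--Schwarz inequality gives $\|f\|_1\le\|f\|_\rho=\dist_\rho(f,V)$. Hence $w_m\le\Delta(V,\rho)$.

For the converse, suppose first that $w_m=0$. By Observation~(2), the closed subspace $\{f\in\cH:\|f\|_1=0\}$ has codimension at most $m$. Take its orthogonal complement as $V$, and take $\rho=1$.

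Now let $w_m>0$. Choose a closed subspace $\mathcal L$ of codimension at most $m$ on which $\|f\|_1\le1.1w_m\|f\|_{\cH}$, and let $V$ be its orthogonal complement in $\cH$. An orthonormal basis $f_1,f_2,\ldots$ of $\mathcal L$ satisfies $\sum_if_i(\bxi)^2\le R(\bxi,\bxi)\le1$. Choose $r\ge1$ with $\sum_{i>r}\int f_i^2dF\le(w_m/100)^2$, and put $\mathbf f=(f_1,\ldots,f_r)^\top$.

Let $S$ maximize $\int(\mathbf f^\top S\mathbf f)^{1/2}dF$ over the compact convex set of positive semidefinite matrices of trace one. Put $h=\mathbf f^\top S\mathbf f$ and $\Lambda=\int\sqrt h\,dF$. We have $\Lambda>0$, since otherwise $\mathbf f=0$ a.e.\ and $w_m\le w_m/100$. With $z\sim N(0,S)$,
\[
\Lambda=\sqrt{\pi/2}\;\E\|z^\top\mathbf f\|_1\le1.1\sqrt{\pi/2}\,w_m\,\E|z|\le1.1\sqrt{\pi/2}\,w_m .
\]
Fix a unit vector $a\in\RR^r$. Comparing $S$ with $(1-t)S+taa^\top$ shows that
\[
t^{-1}\Big[\big((1-t)h+t(a^\top\mathbf f)^2\big)^{1/2}-\sqrt h\Big],\qquad 0<t\le1,
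\]
has nonpositive integral. By concavity, these integrable functions increase as $t\downarrow0$. Monotone convergence shows that $a^\top\mathbf f=0$ a.e.\ on $\{h=0\}$, and that
\[
\int_{\{h>0\}}\frac{(a^\top\mathbf f)^2}{\sqrt h}\,dF\le\Lambda .
\]
Take $\rho=1/2+\sqrt h/(2\Lambda)$. Then $\|a^\top\mathbf f\|_\rho^2\le2\Lambda^2$. Split any $f$ in the unit ball of $\cH$ into its components in $V$, in the span of $f_1,\ldots,f_r$, and in the rest of $\mathcal L$. This gives
\[
\dist_\rho(f,V)\le\sqrt2\,\Lambda+\sqrt2\,w_m/100\le\big(1.1\sqrt\pi+\sqrt2/100\big)w_m\le2w_m .\qedhere
\]
\end{proof}

\section{Proofs of Lemmas~\ref{lem:estimator} and~\ref{lem:elimination}}

\begin{proof}[Proof of Lemma~\ref{lem:estimator}]
Since $n\ge16/\varepsilon$, we have $N_1+N_2\le(1-3\varepsilon/8)n+2\le(1-\varepsilon/4)n$. A replication uses at most $J(N_1+N_2)$ runs.

Condition on the metamodels. Each summand in \eqref{eq:estimator} has mean $\int(Q_{\bx}-\widehat Q_{\bx})\,dF$ and second moment $\|Q_{\bx}-\widehat Q_{\bx}\|_\rho^2$. The conditional mean of $\bar G(\bx)$ is therefore $G(\bx)$. Pointwise, $(Q_{\bx}-\widehat Q_{\bx})^2\le\sum_{\by}(q_{\bx\by}-\widehat q_{\bx\by})^2$. By \eqref{eq:fit},
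\[
\Var\bar G(\bx)\le\frac{17JD^2}{\varepsilon^2N_2}\le v^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elimination}]
We have $|\cS_\ell|=\lceil K/L^\ell\rceil$, so the number of rounds is deterministic. A round $\ell\ge1$ is carried out only if $|\cS_\ell|\ge2$, in which case $|\cS_\ell|\le2K/L^\ell$. The number of replications is thus at most
\[
K+2K\sum_{\ell\ge1}(4/L)^\ell=K\Big(1+\frac8{L-4}\Big)\le K(1+\varepsilon/4).
\]

In round $\ell$, put $z_{\bx}=\bar G_\ell(\bx)-G(\bx)$. Given the earlier rounds, each $z_{\bx}$ has second moment at most $4^{-\ell}v^2$. Let $\bx_\ell$ be the first minimizer of $G$ on $\cS_\ell$. If $\bx_\ell$ is eliminated, every survivor $\bx$ satisfies $G(\bx)-G(\bx_\ell)\le z_{\bx_\ell}-z_{\bx}$. Taking the survivor with the smallest $|z_{\bx}|$ gives
\[
0\le G(\bx_{\ell+1})-G(\bx_\ell)\le|z_{\bx_\ell}|+\Big(\frac1{|\cS_{\ell+1}|}\sum_{\bx\in\cS_\ell}z_{\bx}^2\Big)^{1/2}.
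\]
This also holds if $\bx_\ell$ survives, since the difference is then zero. The decision $\bx_\ell$ is determined by the earlier rounds, and $|\cS_\ell|\le L|\cS_{\ell+1}|$. The right-hand side therefore has root mean square at most $(1+\sqrt L)2^{-\ell}v$. Summing over $\ell$ bounds the root mean square of $G(\widehat\bx)-G^\star$ by $2(1+\sqrt L)v$.

The last round has at most $L$ candidates, so $\E(\widehat G-G(\widehat\bx))^2\le Lv^2$. The triangle inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}

\begin{proof}
By Lemmas~\ref{lem:estimator} and~\ref{lem:elimination}, the number of runs is at most $(1-\varepsilon/4)(1+\varepsilon/4)KJn\le C$. Since $36\le L\le37/\varepsilon$,
\[
(2+3\sqrt L)v\le\tfrac{10}3\sqrt{37\cdot136}\;\sqrt J\,\varepsilon^{-2}n^{-1/2}D\le240\sqrt J\,\varepsilon^{-2}n^{-1/2}D .
\]
This proves (i).

Let $n_k=2^{k+4}$, and let $B_k$ be the bound in (i) for iteration $k$. Each error in that iteration exceeds $kB_k$ with probability at most $k^{-2}$. By the Borel--Cantelli lemma, w.p.1 both errors are at most $kB_k$ for all large $k$. For any design pair, $D\le\sqrt2\max_{\bx,\by}\|q_{\bx\by}\|_{L^2(F)}$, so $B_k=O(n_k^{-1/2})$. Under the conditions of (iii), $D\le2Mw(n_k/2)$.

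Charge each iteration its full budget. If $k$ is the last completed iteration when the total budget is $KJn$, then $n_k\le n<4n_k$. Substitution gives the rates in (ii) and (iii). Finally, $\cX$ is finite, so $G(\widehat\bx)\to G^\star$ forces $\widehat\bx$ to be optimal eventually.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:subspace} and~\ref{lem:tails}}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
Write $w=w_{r-1}$.

\emph{Step 1: a biorthogonal system.} For measurable $h$ with $|h|\le1$, define $u_h\in\cH$ by $\langle f,u_h\rangle_{\cH}=\int fh\,dF$. The set $\mathcal U$ of these vectors lies in the unit ball, and $\|f\|_1=\max_{u\in\mathcal U}\langle f,u\rangle_{\cH}$. For every subspace $S\subset\cH$ of dimension at most $r-1$,
\begin{equation}\label{eq:far}
\sup_{u\in\mathcal U}\dist(u,S)=\sup\{\|f\|_1:f\perp S,\ \|f\|_{\cH}\le1\}\ge w .
\end{equation}
Hence the supremum of the $r$-dimensional volumes of parallelepipeds spanned by $r$ elements of $\mathcal U$ is positive and finite. Choose $u_i=u_{h_i}$, $1\le i\le r$, attaining at least half of it. Each $u_i$ has distance at least $w/2$ from the span of the others. Otherwise, replacing it by a vector supplied by \eqref{eq:far} would more than double the volume.

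Let $E$ be the span of the $u_i$, and let $v_1,\ldots,v_r\in E$ be the dual basis. The norm of $v_i$ is the reciprocal of the distance just bounded, so
\begin{equation}\label{eq:dual}
\|v_i\|_{\cH}\le2/w,\qquad f=\sum_{i=1}^r\Big(\int fh_i\,dF\Big)v_i\quad(f\in E).
\end{equation}
In particular, $\|\cdot\|_1$ is a norm on $E$.

\emph{Step 2: Lewis' change of density.} We recall the argument of \cite{Lewis}. The set of $\chi=(\chi_1,\ldots,\chi_r)^\top\in E^r$ with $\int|\chi|\,dF=\sqrt r$ is compact. Choose $\chi$ in it maximizing the absolute determinant relative to a fixed basis of $E$. By homogeneity, $B=I_r$ maximizes
\[
\log|\det B|-r\log\int|B\chi|\,dF
\]
over invertible matrices $B$. We may differentiate under the integral because $\chi$ is bounded. This gives
\[
I_r=\sqrt r\int_{\{\chi\ne0\}}\frac{\chi\chi^\top}{|\chi|}\,dF.
\]
Put $\omega=|\chi|/\sqrt r$ and $d\mu=\omega\,dF$. Put $\tilde e=\chi/\omega$, with $\tilde e=0$ where $\omega=0$. Then $\mu$ is a probability measure, $\chi=\omega\tilde e$, $\int\tilde e\tilde e^\top d\mu=I_r$ and $|\tilde e|^2\le r$.

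\emph{Step 3: removing directions of large norm.} Define $T,T_0:\RR^r\to\cH$ by $Ta=a^\top\chi$ and $T_0a=\sum_ia_iv_i$. By \eqref{eq:dual}, $T=T_0B$, where
\[
B_{ij}=\int\chi_jh_i\,dF=\int\tilde e_jh_i\,d\mu .
\]
Bessel's inequality in $L^2(\mu)$ gives $\sum_jB_{ij}^2\le1$ for each $i$. The sum of the singular values of $T$ is therefore at most
\[
\|T_0\|_{\rm HS}\|B\|_{\rm HS}\le(2\sqrt r/w)\sqrt r=2r/w .
\]
All but the $k$ largest singular values are thus at most $2r/((k+1)w)$. Let the columns of the $r\times m$ matrix $O$ be orthonormal right singular vectors for the $m$ smallest. Then $\psi=O^\top\chi$ and $e=O^\top\tilde e$ have the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
The function $\Gamma$ is concave. It is also $1$-Lipschitz, because
\[
|\Gamma(g)-\Gamma(g')|^2\le\int\sum_j\big((g_j-g_j')^\top e\big)^2d\mu=|g-g'|^2 .
\]
The Gaussian Poincar\'e inequality gives
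\begin{equation}\label{eq:poincare}
\Var\Gamma(g)\le1 .
\end{equation}

\emph{Step 1: the posterior.} Let $P_j$ be the orthogonal projection onto the span of the vectors $a$ used to observe $g_j$. Put $\bar g_j=P_jg_j$ and $Z_j=g_j-\bar g_j$. Then $P_j$ and $\bar g_j$ are $\cF$-measurable. Given $\cF$, the $Z_j$ are independent with laws $N(0,I_m-P_j)$. This follows by induction on the observations: given the past, the next observation is a fixed linear functional of one Gaussian block.

For $s\ge0$, put $\Psi(s)=\E[\Gamma(\bar g+sZ)\mid\cF]$. This is a concave function of $s$, and $\Psi(1)=\E[\Gamma(g)\mid\cF]$. Define
\[
A'=A\cap\{|\bar g|^2\le4Jm/\delta\}\cap\{|\Psi(1)-\gamma|\le2/\sqrt\delta\}.
\]
Markov's inequality and \eqref{eq:poincare} give $\Pr(A')\ge\delta-\delta/4-\delta/4=\delta/2$. In Steps~2 and~3 we condition on an outcome of the observations in $A'$.

\emph{Step 2: unobserved variation lowers the expected minimum.} Some block $j_0$ has been observed at most $(1-\eta)m$ times. Put $\tau^2=|(I_m-P_{j_0})e|^2$. Then $\int\tau^2d\mu=\operatorname{tr}(I_m-P_{j_0})\ge\eta m$ and $\tau^2\le2m$. Consequently
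\[
\mu\{\tau^2\ge\eta m/2\}\ge\eta/4 .
\]
Also $\int\sum_j(\bar g_j^\top e)^2d\mu=|\bar g|^2\le4Jm/\delta$, so this integrand exceeds $32Jm/(\delta\eta)$ on a set of measure at most $\eta/8$. Hence there is a set $\Xi_0$ with $\mu(\Xi_0)\ge\eta/8$ on which
\[
\tau^2\ge\eta m/2,\qquad \max_{i,j}|(\bar g_i-\bar g_j)^\top e|\le8\sqrt{Jm/(\delta\eta)} .
\]

Fix $\bxi$, and put $U_j=(\bar g_j+Z_j/2)^\top e(\bxi)$. Let $j_1$ minimize $\bar g_j^\top e(\bxi)$. Since $J\ge2$, we can choose $j_2\ne j_1$ with $j_0\in\{j_1,j_2\}$. From $\min_jU_j\le U_{j_1}-(U_{j_1}-U_{j_2})_+$ we get
\[
\min_j\bar g_j^\top e(\bxi)-\E\big[\min_jU_j\mid\cF\big]\ge\E\big[(U_{j_1}-U_{j_2})_+\mid\cF\big]\ge0 .
\]
For $\bxi\in\Xi_0$, the difference $U_{j_1}-U_{j_2}$ is normal, with mean at least $-8\sqrt{Jm/(\delta\eta)}$ and standard deviation at least $\sqrt{\eta m/8}$. The expected positive part of a normal variable increases with both parameters. Integrating over $\bxi$ yields
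\begin{equation}\label{eq:gap}
\Psi(0)-\Psi(1/2)\ge\beta\sqrt m,\qquad
\beta\equiv\frac\eta8\,\E\Big(\sqrt{\eta/8}\,z-8\sqrt{J/(\delta\eta)}\Big)_+>0,
\end{equation}
where $z$ is standard normal.

\emph{Step 3: a small change of scale.} Put $t=(7+2/\sqrt\delta)/(2\beta)$ and $m_0=4t^2$. For $m\ge m_0$, the numbers $s_\pm=1\pm t/\sqrt m$ lie in $[1/2,3/2]$. By \eqref{eq:gap} and concavity, every chord of $\Psi$ in that interval has slope at most $-2\beta\sqrt m$. Therefore
\[
\Psi(s_+)\le\Psi(1)-2\beta t\le\gamma-7,\qquad \Psi(s_-)\ge\Psi(1)+2\beta t\ge\gamma+7 .
\]
Let $\mathbb P_s$ be the conditional law of $\bar g+sZ$. Under $\mathbb P_s$, the variance of $\Gamma$ is at most $s^2$, again by the Poincar\'e inequality. Since $s_\pm^2\le9/4$, Chebyshev's inequality gives
\begin{equation}\label{eq:scaled}
\mathbb P_{s_+}\{\Gamma\le\gamma-4\}\ge3/4,\qquad \mathbb P_{s_-}\{\Gamma\ge\gamma+4\}\ge3/4 .
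\end{equation}

The vector $Z$ is standard normal on a subspace of dimension at most $Jm$. On $[1/2,3/2]$ we have $s^2-1-2\log s\le5(s-1)^2$. The Kullback--Leibler divergences thus satisfy
\[
\mathrm{KL}(\mathbb P_{s_\pm}\|\mathbb P_1)\le\frac{Jm}2\big(s_\pm^2-1-2\log s_\pm\big)\le3Jt^2 .
\]
For any event $B$, the data processing inequality gives
\[
\mathrm{KL}(\mathbb P_s\|\mathbb P_1)\ge\mathbb P_s(B)\log\big(1/\mathbb P_1(B)\big)-\log2.
\]
Each of the two events in \eqref{eq:scaled} therefore has probability at least $\exp(-4Jt^2-1)$ under $\mathbb P_1$, which is the posterior law of $g$. Integrating over $A'$ proves the lemma with $b=(\delta/2)\exp(-4Jt^2-1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:conv}(i), since Proposition~\ref{prop:pair} supplies a pair with $D\le2Mw((1-\varepsilon)n)$.

For the lower bounds, take $c_0=0$. Let $m_0$ and $b$ be given by Lemma~\ref{lem:tails} for $\eta=\varepsilon/6$ and $\delta=\varepsilon/40$. Let $n\ge n_0\equiv\max\{m_0,16/\varepsilon\}$. We may assume that $w\equiv w((1+\varepsilon)n)>0$.

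\emph{Step 1: the responses.} Apply Lemma~\ref{lem:subspace} with $r=\lfloor(1+\varepsilon)n\rfloor+1$ and $k=\lfloor\varepsilon n/2\rfloor$. Then
\[
(1+\varepsilon/2)n<m\le r\le3n,\qquad r\le2m,\qquad \|a^\top\psi\|_{\cH}\le\frac{12}{\varepsilon w}|a| .
\]
Number the elements of each $\cY(\bx)$ from $1$ to $J$. Given vectors $g^{\bx}\in(\RR^m)^J$ for $\bx\in\cX$, define
\[
q(\bx,j,\cdot)=\kappa\,(g_j^{\bx})^\top\psi,\qquad \kappa=\frac{M\varepsilon w}{12}\sqrt{\frac b{2Jm}} .
\]
Then $G(\bx)=\kappa\Gamma(g^{\bx})$, with $\Gamma$ as in \eqref{eq:Gamma}. A simulation run reveals one linear functional of one block $g_j^{\bx}$. If every $g^{\bx}$ lies in the ball $\mathcal B=\{g:|g|^2\le2Jm/b\}$, then $q\in\mathcal Q(M)$. A standard normal vector lies outside $\mathcal B$ with probability at most $b/2\le1/4$.

\emph{Step 2: the priors.} Define
\[
\Omega_0=\mathcal B\cap\{|\Gamma-\gamma|\le2\},\qquad
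\Omega_-=\mathcal B\cap\{\Gamma\le\gamma-4\},\qquad
\Omega_+=\mathcal B\cap\{\Gamma\ge\gamma+4\}.
\]
Let $\nu$ be the standard normal law on $(\RR^m)^J$. By \eqref{eq:poincare}, $\nu(\Omega_0)\ge1/2$. Lemma~\ref{lem:tails}, applied with no observations, gives $\nu(\Omega_\pm)\ge b/2$. Let $\nu_0,\nu_-,\nu_+$ denote $\nu$ conditioned on these three sets. Under the prior $\Pi_0$, the vectors $g^{\bx}$ are independent with law $\nu_0$. The prior $\Pi_{\bx}^\pm$ differs only in that $g^{\bx}$ has law $\nu_\pm$. All these priors are supported on $\mathcal Q(M)$.

It suffices to bound the average error of each deterministic procedure under a fixed mixture of these priors. The bound then extends to randomized procedures by conditioning on their internal randomness. Fix a deterministic procedure.

\emph{Step 3: many decisions receive too few runs.} Let $A_{\bx}$ be the event that at most $(1+\varepsilon/4)Jn$ runs are made at $\bx$. This number is at most $(1-\eta)Jm$, because $(1-\varepsilon/6)(1+\varepsilon/2)\ge1+\varepsilon/4$. The budget constraint implies that, for every response,
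\begin{equation}\label{eq:light}
\sum_{\bx}\mathbf 1_{A_{\bx}}\ge K-\frac K{1+\varepsilon/4}\ge\frac{\varepsilon K}5 .
\end{equation}

We claim that every event $A\subset A_{\bx}$ determined by the simulation outputs satisfies
\begin{equation}\label{eq:transfer}
\Pi_{\bx}^\pm(A)\ge\frac b2\big(\Pi_0(A)-2\delta\big).
\end{equation}
To prove this, fix the vectors $g^{\bx'}$ with $\bx'\ne\bx$. They have the same joint law under all three priors. The procedure becomes an observation rule for $g^{\bx}$, and the section $A^\circ$ of $A$ belongs to its $\sigma$-field $\cF$. With probability at least $\Pi_0(A)-2\delta$ over the fixed vectors, $\nu_0(A^\circ)\ge2\delta$. In that case $\nu(A^\circ)\ge\delta$, and Lemma~\ref{lem:tails} gives
\[
\nu_\pm(A^\circ)\ge\nu(A^\circ\cap\Omega_\pm)\ge b-b/2=b/2 .
\]
Integration proves \eqref{eq:transfer}.

\emph{Step 4: the optimal value.} Under $\Pi_0$ we have $G^\star\ge\kappa(\gamma-2)$. Under each $\Pi_{\bx}^-$ we have $G^\star\le\kappa(\gamma-4)$. Let $B=\{\widehat G\ge\kappa(\gamma-3)\}$. If $\Pi_0(B)\le1/2$, then $|\widehat G-G^\star|\ge\kappa$ with $\Pi_0$-probability at least $1/2$. Otherwise, \eqref{eq:light} gives $K^{-1}\sum_{\bx}\Pi_0(A_{\bx}\cap B)\ge\varepsilon/10$, and \eqref{eq:transfer} gives
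\[
\frac1K\sum_{\bx}\Pi_{\bx}^-(B)\ge\frac b2\Big(\frac\varepsilon{10}-\frac\varepsilon{20}\Big)=\frac{b\varepsilon}{40}.
\]
In both cases, under the mixture $\frac12\Pi_0+\frac1{2K}\sum_{\bx}\Pi_{\bx}^-$, the error is at least $\kappa$ with probability at least $b\varepsilon/80$.

\emph{Step 5: the selected decision.} Let $K\ge2$, and put $A_{\bx}^-=A_{\bx}\cap\{\widehat\bx\ne\bx\}$ and $A_{\bx}^+=A_{\bx}\cap\{\widehat\bx=\bx\}$. Under $\Pi_{\bx}^-$, the decision $\bx$ is better than every other by at least $2\kappa$. Under $\Pi_{\bx}^+$, it is worse than every other by at least $2\kappa$. Thus, under $\Pi_{\bx}^\pm$, we have $G(\widehat\bx)-G^\star\ge2\kappa$ on $A_{\bx}^\pm$. By \eqref{eq:light} and \eqref{eq:transfer},
\[
\frac1{2K}\sum_{\bx}\big[\Pi_{\bx}^-(A_{\bx}^-)+\Pi_{\bx}^+(A_{\bx}^+)\big]
\ge\frac b2\Big(\frac1{2K}\sum_{\bx}\Pi_0(A_{\bx})-2\delta\Big)\ge\frac{b\varepsilon}{40}.
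\]

Each minimax error is therefore at least $\kappa b\varepsilon/80$. Since $m\le3n$, the theorem holds with
\[
a(\varepsilon,J)=\frac{\varepsilon^2b^{3/2}}{960\sqrt{6J}}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
By Theorem~\ref{thm:main} and \eqref{eq:logasymptotics}, it suffices to estimate the widths. In (a)--(c), we show that $\log(1/w_m)$ has the stated asymptotics with $m$ in place of $n$. In (d), we show that $w_m\asymp m^{-1/2-\alpha/d}$. The letter $A$ denotes positive constants that may depend on $d$, $\Phi$ and $F$, and may change from line to line. We begin with two estimates.

\emph{Taylor approximation.} Let $\bar\phi=\max_j\phi_j$ and $\|f\|_{\cH}\le1$. For a unit vector $u$, the reproducing property gives $|\partial_u^kf|^2\le\bar\phi^k(2k)!/k!\le(4\bar\phi)^kk!$. On a ball of radius $r$, the Taylor polynomial $P$ of degree less than $k$ at the center therefore satisfies
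\begin{equation}\label{eq:taylor}
|f-P|\le\big(2r\bar\phi^{1/2}\big)^k/\sqrt{k!}\,.
\end{equation}

\emph{Separated translates.} There are $h\ge1$ and $c>0$, depending only on $d$ and $\Phi$, such that the following holds for $m\ge1$. If $F$ has density at least $p_0$ on an axis-parallel cube of side $h\lceil(2m)^{1/d}\rceil$, then
\begin{equation}\label{eq:translates}
w_m\ge c\,p_0\sqrt m .
\end{equation}
To see this, put $U=[-1/2,1/2]^d$ and $r_0=\min_{u\in U}R(u,0)$. Choose $h$ so large that
\[
\sum_{z\in h\mathbb Z^d\setminus\{0\}}\ \sup_{u\in U}R(z+u,0)\le r_0/2 .
\]
Divide the cube into subcubes of side $h$, and let $z_1,\ldots,z_{2m}$ be distinct centers. For $f_a=\sum_ia_iR(\cdot,z_i)$, diagonal dominance gives
\[
\|f_a\|_{\cH}^2\le2|a|^2,\qquad
\|f_a\|_1\ge p_0\sum_i\int_{z_i+U}|f_a|\,d\bxi\ge\frac{p_0r_0}2\sum_i|a_i| .
\]
If $\mathcal L$ has codimension at most $m$, then $\{a:f_a\in\mathcal L\}$ has dimension at least $m$. An extreme point $a$ of its intersection with $[-1,1]^{2m}$ has at least $m$ coordinates equal to $\pm1$. For this $a$ we have $\|f_a\|_1\ge p_0r_0m/2$ and $\|f_a\|_{\cH}\le2\sqrt m$. This proves \eqref{eq:translates} with $c=r_0/4$.

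\medskip
\emph{(a) Bounded scenarios.} Take $\rho=1$, and let $V$ be the polynomials of total degree less than $k$. By \eqref{eq:taylor} and Proposition~\ref{prop:pair}, $w_m\le A^k/\sqrt{k!}$ whenever $m\ge\binom{k-1+d}d$.

For the lower bound, translate so that $F$ dominates a positive multiple of Lebesgue measure on an axis-parallel cube $U_0$ centered at the origin. Let $P=\sum_{|\mathbf i|\le k}a_{\mathbf i}\bxi^{\mathbf i}$ with $k\ge1$, and let $f=\exp(-\bxi^\top\Phi\bxi)P$. Expanding the factor $\exp(2\bxi^\top\Phi\bxi')$ of the kernel in a power series gives
\[
\|f\|_{\cH}^2=\sum_{|\mathbf i|\le k}a_{\mathbf i}^2\prod_j\frac{i_j!}{(2\phi_j)^{i_j}}\le A^kk!\sum_{\mathbf i}a_{\mathbf i}^2 .
\]
Expand $P$ in the tensor Legendre polynomials of total degree at most $k$ on $U_0$, normalized to have supremum one. There are at most $(k+1)^d$ terms. Each coefficient is at most $A(2k+1)^d\int_{U_0}|P|\,d\bxi$ in absolute value. By the three-term recurrence, the absolute monomial coefficients of each of these polynomials sum to at most $A^k$. Hence $\sum_{\mathbf i}|a_{\mathbf i}|\le A^k\|f\|_1$. Observation~(2) now gives $w_m\ge A^{-k}/\sqrt{k!}$ whenever $m<\binom{k+d}d$.

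Choose $k$ with $\binom{k-1+d}d\le m<\binom{k+d}d$. Then $k\sim(d!\,m)^{1/d}$, and the two bounds give $\log(1/w_m)\sim\frac12k\log k$, as required.

\medskip
\emph{(b) Normal scenarios.} After an affine change of variables, $\Phi=I$ and $F=\bigotimes_jN(0,\theta_j)$. We use the following eigensystem \cite[Section~4.3.1]{RW}. Under $N(0,u)$, the kernel $\exp(-(\xi-\xi')^2)$ has eigenvalues $(1-B)B^k$, $k\ge0$, with eigenfunctions proportional to $\exp(-(c-a)\xi^2)H_k(\sqrt{2c}\,\xi)$. Here $H_k$ is the Hermite polynomial for the weight $\exp(-\xi^2)$, and
\[
a=\frac1{4u},\qquad c=\sqrt{a^2+2a},\qquad B=\frac1{1+a+c}=\exp\Big(-2\arsinh\frac1{\sqrt{8u}}\Big).
\]
Let $F_t=\bigotimes_jN(0,t\theta_j)$, and let $\lambda_m(t)$ be the ordered eigenvalues of $R$ in $L^2(F_t)$. They are products of the univariate ones. Counting lattice points in a simplex gives
\begin{equation}\label{eq:eigen}
\tfrac12\log\big(1/\lambda_m(t)\big)\sim\Big(d!\,m\prod_j\arsinh\frac1{\sqrt{8t\theta_j}}\Big)^{1/d}.
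\end{equation}
For $t>1/2$, the ratio $dF/dF_t$ lies in $L^2(F_t)$. The Cauchy--Schwarz inequality then gives
\[
w_m\le\|dF/dF_t\|_{L^2(F_t)}\sqrt{\lambda_{m+1}(t)}.
\]

Now take $t=1/2$, and let $p$ be the density of $F$. The density of $F_{1/2}$ is proportional to $p^2$, and in coordinate $j$ we have $a=1/(2\theta_j)$. Each eigenfunction multiplied by $p$ is therefore proportional to a product of Hermite functions $H_k(z)e^{-z^2/2}$, with a fixed scaling in each coordinate. Hermite functions normalized in $L^2(\RR)$ are bounded by $\pi^{-1/4}$ \cite{Indritz}. For $f$ in the span of the first $m+1$ eigenfunctions, it follows that $\|fp\|_\infty\le A\sqrt{m+1}\,\|fp\|_{L^2(\RR^d)}$. For nonzero $f$ in that span,
\[
\|f\|_1\ge\frac{\|fp\|_{L^2(\RR^d)}^2}{\|fp\|_\infty}
\ge\frac{\|f\|_{L^2(F_{1/2})}}{A\sqrt{m+1}}
\ge\frac1A\sqrt{\frac{\lambda_{m+1}(1/2)}{m+1}}\;\|f\|_{\cH}.
\]
Apply Observation~(2) and \eqref{eq:eigen}, and let $t\downarrow1/2$ in the upper bound.

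\medskip
\emph{(c) Lognormal scenarios.} The minimum of the density on $[1,1+2hm]$ is
\[
\exp\{-(1+o(1))(\log m)^2/(2\sigma^2)\}.
\]
The lower bound on $w_m$ follows from \eqref{eq:translates}.

For the upper bound, put $k=\lceil(\log m)^2\rceil$, $T=\lfloor m/k\rfloor$ and $p_T=\Pr\{\xi>T\}$. Let $V$ consist of the functions that are polynomials of degree less than $k$ on each of $(0,1],\ldots,(T-1,T]$ and vanish elsewhere. Then $\dim V\le m$. Take $\rho=1/2+\mathbf 1_{\{\xi>T\}}/(2p_T)$. Using \eqref{eq:taylor} on $(0,T]$ and $|f|\le1$ beyond $T$, we obtain
\[
w_m^2\le\Delta(V,\rho)^2\le2\bar\phi^{\,k}/k!+2p_T^2 .
\]
Here $\log(1/p_T)\sim(\log m)^2/(2\sigma^2)$. The first term is $\exp\{-(1+o(1))k\log k\}$, which is negligible in comparison with the second.

\medskip
\emph{(d) Polynomial tails.} On a cube centered at the origin, \eqref{eq:translates} applies with $p_0\ge m^{-1-\alpha/d}/A$. This gives $w_m\ge m^{-1/2-\alpha/d}/A$.

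For the upper bound, fix an integer $s\ge2d+2\alpha$. The spectral density of $R$ is Gaussian, so $\cH$ embeds continuously in the Sobolev space $W^{s,2}(\RR^d)$. Let $T\ge1$, and write $\langle z\rangle=1+|z|$. For each $z\in\mathbb Z^d$ with $\langle z\rangle\le T$, divide $z+[0,1)^d$ into $k_z^d$ congruent subcubes, where $k_z=\lceil(T/\langle z\rangle)^{1/2}\rceil$. Let $V$ consist of the functions that are polynomials of degree less than $s$ on each subcube and vanish elsewhere. Then
\[
\dim V\le A\sum_{\langle z\rangle\le T}(T/\langle z\rangle)^{d/2}\le AT^d .
\]
Put $\zeta=k_z^{-s}$ on each divided cube, and $\zeta=1$ elsewhere. On a cube of side $\ell$, the Bramble--Hilbert lemma bounds the $L^2$ distance from $f$ to the polynomials of degree less than $s$ by $A\ell^s$ times the $L^2$ norm of the derivatives of order $s$. Summing over the cubes, for $\|f\|_{\cH}\le1$ we find $v\in V$ with
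\[
\int(f-v)^2\zeta^{-2}d\bxi\le A\|f\|^2_{W^{s,2}(\RR^d)}\le A .
\]
Moreover,
\[
I_T\equiv\int p^2\zeta^2d\bxi
\le AT^{-s}\sum_{\langle z\rangle\le T}\langle z\rangle^{s-2d-2\alpha}+A\sum_{\langle z\rangle>T}\langle z\rangle^{-2d-2\alpha}
\le AT^{-d-2\alpha}.
\]
The function $\rho=1/2+p\zeta^2/(2I_T)$ is a probability density with respect to $F$, and
\[
\|f-v\|_\rho^2\le2I_T\int(f-v)^2\zeta^{-2}d\bxi\le AT^{-d-2\alpha}.
\]
For large $m$, take $T$ to be a small constant multiple of $m^{1/d}$. Proposition~\ref{prop:pair} gives $w_m\le Am^{-1/2-\alpha/d}$.

\medskip
\emph{(e) Arbitrary scenarios.} Both upper bounds follow from Observation~(1) and Theorem~\ref{thm:main}. For the lower bound, take $m=\lfloor3n/2\rfloor$, and let $F$ be uniform on a cube of side $h\lceil(2m)^{1/d}\rceil$. Then \eqref{eq:translates} gives $w_m\ge c'm^{-1/2}$, where $c'>0$ depends only on $d$ and $\Phi$. Apply Theorem~\ref{thm:main} with $\varepsilon=1/2$, recalling that its constants do not depend on $F$.
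\end{proof}

\end{document}
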